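# On Universal Learning with an Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The universal learning algorithm of Goldreich and Ron matches any given learner up to a factor exponential in that learner's description length. We show that, given a program enumerating the concept class, this factor can be brought arbitrarily close to $e=2.718\ldots$, simultaneously for all learners with a quickly computable time bound. Without such a program, the factor can be made to depend on the class alone. The competing learners need not be provably correct. We also prove, unconditionally, that $e$ is the best possible constant when membership queries are allowed.

## 1 Introduction

Levin [8] showed that every NP search problem has an algorithm that is optimal up to a constant factor. Goldreich and Ron carried this result over to PAC learning.

**Theorem 1** ([4, Thm. 4], time bound): *There is a single learning algorithm with the following property. If* A *PAC-learns a class $\mathcal C$ in time $t$, using hypotheses that can be evaluated in time $v$, then this algorithm PAC-learns $\mathcal C$ in expected time*
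$$\kappa_{\rm A}\cdot\Big(t(n,{\rm size}(c),\epsilon/2,\delta/2)+\frac{\log(1/\delta)}{\epsilon}\cdot v\Big),$$
*where $\kappa_{\rm A}$ is exponential in the length of* A.

As they point out, the factor $\kappa_{\rm A}$ is huge, and it is determined by an algorithm that we do not know. Later universal learners [2, 9] also divide their time among many programs, and their overhead is not an absolute constant either. For search problems, Trevisan [11] notes that the slowdown cannot be made polynomial in the program length unless P = NP. Hutter did move the large constant into an additive term, by competing only with programs that come with proofs.

**Theorem 2** [6]: *For every program* P *there is an equivalent program with the following property. If* A *is provably equivalent to* P *and has a provable time bound $t(x)$, computable in time $\tau(x)$, then this program runs in time $5\,t(x)+\kappa\cdot(\tau(x)+1)$, where $\kappa$ does not depend on $x$.*

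Schmidhuber [10] reports that Hutter can lower the factor 5 to any constant above 1. However, every sound proof system misses some correct programs, and Theorem 1 competes with those too. We show that refutations can replace proofs.

**Theorem 3** (universal learning with constant $e$, informal version): *For every $K>e$ there is an algorithm that, given a program enumerating a class $\mathcal C$, learns $\mathcal C$ in expected time $K\cdot t$, where $t$ is any computable time bound of any learner for $\mathcal C$. This holds up to additive terms for testing a hypothesis and for computing $t$. If the class is not given, the same holds with a constant that depends only on the class. When membership queries are allowed, no $K<e$ is achievable.*

Unlike Theorem 1, this result assumes that the class is enumerable and that a bound on the size of the target is given. It is of interest when $t$ is quickly computable, and it has a huge additive constant. We show that, with membership queries, none of these four qualifications can be removed (Proposition 7).

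Several ingredients are borrowed. Testing hypotheses with summable failure probabilities is from [4]. Pairing programs with time bounds, and running one program in each phase, is from [6]. Following the first unrefuted item of a list goes back to Gold [3], and testing candidate algorithms on generated instances was used in [5] to obtain optimality up to a polynomial. The constant $e$ comes from *online bidding*, where the upper bound is folklore and the lower bound is due to Chrobak et al. [1]. Our contribution is to reduce universal learning to bidding, and conversely.

## 2 Formal Setting

### 2.1 Definition of the model

Let $\mathcal C=\{\mathcal C_n\}$ be a class of boolean functions, those in $\mathcal C_n$ having domain $\{0,1\}^n$. A learner receives parameters $z=(n,\sigma,\epsilon,\delta)$, with rational $0<\epsilon\le1$ and $0<\delta\le1/2$. The target is some $c\in\mathcal C_n$ with ${\rm size}(c)\le\sigma$ (cf. [7]). An oracle supplies examples drawn from an arbitrary distribution D and labeled by $c$. In the *query model* it also answers membership queries. The *error* of a function $f$ is $\Pr_{x\sim{\rm D}}[f(x)\ne c(x)]$. Our upper bounds hold in both models.

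A hypothesis is a deterministic program $h$, so it includes its own evaluation algorithm. Let $h^{[v]}(x)$ be 1 if $h$ outputs 1 on $x$ within $v$ steps, and 0 otherwise. We say that A *learns $\mathcal C$ with bounds $(t,s,v)$* if the following holds for all $z$, $c$ and D as above.

> $(*)$ With probability at least $1-\delta$, algorithm A halts within $t(z)$ steps and $s(z)$ oracle calls, and outputs an $h$ of length at most $v(z)$ such that $h^{[v(z)]}$ has error at most $\epsilon$.

The bounds are positive integers. To treat time and sample size together, we charge an integer *price* $p\ge0$ for each oracle call. The *cost* of a run is its number of steps plus $p$ times its number of calls. Thus $p=0$ gives running time, and $p=n$ gives running time when a call takes $n$ additional steps.

A *specification* of $\mathcal C$ is a program S that lists the triples $(n,\sigma,\text{truth table of }c)$ with $c\in\mathcal C_n$ and ${\rm size}(c)\le\sigma$. It may be arbitrarily slow. A class that has a specification is *enumerable*. DNF formulas, decision trees, automata, halfspaces and circuits are all enumerable.

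As in [4, 6], emulation is in real time. A program can be run in fresh workspace under a cap on its cost, and later resumed. This costs what the program itself spends, plus a set-up linear in the lengths of the program and of the cap. Inputs are read in place, and the output area may be overwritten. On a machine whose interpreter has a fixed constant slowdown, our upper bounds are multiplied by that constant.

### 2.2 Main Result

**Theorem 4** (universal learning with constant $e$, formal version): *There is an algorithm* U *that receives a program* S*, parameters $z$, a price $p$ and a number $\gamma\in\{\frac1{16},\frac1{32},\frac1{64},\ldots\}$, and satisfies the following.*

1. *For every* S*, target and distribution, the probability that* U *outputs a hypothesis of error above $\epsilon$ is at most $\delta$.*

2. *Suppose that* S *specifies $\mathcal C$, and that* A *learns $\mathcal C$ with bounds $(t,s,v)$ computed by a program* Q*. Let $\ell=|{\rm A}|+|{\rm Q}|$. Then, for every target in $\mathcal C_n$ of size at most $\sigma$ and every distribution, the expected cost of* U *is at most*
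$$(e+O(\gamma))\cdot(t+ps)\;+\;O\Big(\frac{\ell+\log(1/\gamma\delta)}{\gamma^2\epsilon}\cdot(v+p)\Big)\;+\;\frac{\kappa\cdot\tau}{\gamma^{O(1)}}\,.$$

*Here $t,s,v$ are evaluated at $z'=(n,\sigma,(1-\gamma)\epsilon,\gamma)$, and $\tau$ is the running time of* Q *on $z'$ plus the square of the total bit length of $z,p,t,s,v$. The constants in the O-notation are absolute, and $\kappa$ depends only on* S*,* A *and* Q.

For comparison with Theorem 1, fix $\gamma$ and let $p=0$. The length of A has left the leading term, and it enters the testing term only linearly. For the usual closed-form bounds, $\tau$ is polylogarithmic. The leading term does not depend on $\delta$, and $\epsilon$ is reduced by a factor of $1-\gamma$ instead of being halved.

One may also apply the theorem, with $\gamma=1/16$, to the learner that runs A three times with parameters $(\epsilon/2,1/4)$ and keeps the hypothesis that does best on $O(1/\epsilon)$ fresh examples. For bounds that do not increase with $\delta$, this gives the term $t(n,\sigma,\epsilon/2,\delta/2)$ of Theorem 1 with an absolute constant.

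If the class is not given, the order of quantifiers in Theorem 1 can still be reversed.

**Corollary 5:** *There is an algorithm that is not given* S *and satisfies Theorem 4 with the cost bound multiplied by a constant that depends only on the enumerable class $\mathcal C$, and not on* A *or* Q.

Call an algorithm *$K$-competitive* for $\mathcal C$ if it PAC-learns $\mathcal C$ and the following holds for some fixed $\gamma$. For every A and Q as in Theorem 4 there is a constant $\kappa$ such that the algorithm's expected cost is always at most
$$K\cdot(t+ps)+\kappa\cdot\Big(\frac{\log(1/\delta)}{\epsilon}\cdot(v+p)+\tau\Big).\tag{1}$$
By Theorem 4, every enumerable class has a $K$-competitive learner for every $K>e$. This is optimal, even among learners designed for one particular class.

**Theorem 6:** *In the query model there is an enumerable, efficiently learnable class that has no $K$-competitive learner for any $K<e$. This holds already at price $p=n$.*

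### 2.3 Overview of Proof

The idea is clearest for deterministic exact learning, with an oracle that tells whether a hypothesis is correct. A *candidate* is a learner together with a claimed time bound. If the claim is false, some target witnesses this in finite time. So a background process can list all false candidates.

Algorithm U never finds out that a candidate is true. At any moment, the unrefuted candidate with the best claim may well be false. Therefore U does not choose the best claim. It considers budgets $B=1,2,4,\ldots$, and for each budget it runs only the *first* unrefuted candidate whose claim is at most $B$.

Fix a true candidate with claim $t$. Finitely many candidates precede it, so after a constant amount of background work all the false ones among them have been refuted. From then on, once $B\ge t$, the chosen candidate is either this one or an earlier one, and in both cases it is true. Smaller budgets may be wasted on false candidates, but the budgets up to the first $B\ge t$ sum to less than $4t$. Randomly shifted powers of $e$ lower the factor from 4 to $e$.

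For Theorem 6, each target offers several routes to its own description, of different costs. The routes above some threshold work, and a learner must pay for nearly a whole route to see whether it works. So it must bid against the threshold. We choose the threshold adversarially at each length. A competitor that knows the limit superior of the thresholds does not have to bid.

### 2.4 Proof of Theorem 4

Enumerate all pairs of programs as candidates $({\rm A}_i,{\rm Q}_i)$, $i\ge1$, using a standard encoding with $\log i=O(|{\rm A}_i|+|{\rm Q}_i|)$. Call $i$ *false* if, for some $z$, program ${\rm Q}_i$ halts on $z$ with a triple $(t,s,v)$ for which ${\rm A}_i$ violates $(*)$ on some target and distribution. Otherwise call $i$ *true*.

**Listing the false candidates.** Fix ${\rm A}_i$, $z$, a triple $(t,s,v)$ and a target $c$. Let $P({\rm D})$ be the probability of the event in $(*)$. There are finitely many runs of at most $t$ steps, and the probability of each is a polynomial in the point masses of D. Hence $P({\rm D})$ can be computed exactly when D is rational.

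Suppose that $P({\rm D})<1-\delta$ for some real D. Each of the finitely many output hypotheses with error above $\epsilon$ under D also has error above $\epsilon$ under every sufficiently close ${\rm D}'$. So no unsuccessful run becomes successful. The probabilities of the runs are continuous, and therefore $P({\rm D}')<1-\delta$ for some rational ${\rm D}'$.

It follows that a search through all $i$, all $z$, all targets listed by S and all rational distributions lists exactly the false candidates. We call this process the *refuter*. It depends only on S.

**Trials and quotes.** Suppose that ${\rm Q}_i(z')=(t_i,s_i,v_i)$, and put
$$\beta_i=\frac{\gamma\delta}{4i^2},\qquad m_i=\Big\lceil\frac{8\lceil\log_2(1/\beta_i)\rceil}{\gamma^2\epsilon}\Big\rceil .$$
The $r$-th *trial* of candidate $i$ runs ${\rm A}_i$ on $z'$, with fresh coins and examples, under the cap $t_i+ps_i$. If this yields an $h$ of length at most $v_i$, the trial evaluates $h^{[v_i]}$ on $rm_i$ further examples. It *accepts*, and outputs $h^{[v_i]}$, if the fraction of mistakes is at most $(1-\gamma/2)\epsilon$.

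The function $h^{[v_i]}$ is total, and it is fixed before the test examples are drawn. By the Chernoff and Bernstein bounds, each of the following has probability at most $\exp(-\gamma^2\epsilon rm_i/8)\le\beta_i^{\,r}$:

- accepting when the error is above $\epsilon$;
- rejecting when the error is at most $(1-\gamma)\epsilon$.

Let $\lambda_i$ be the total bit length of $i,z,\gamma,p,t_i,s_i,v_i$. Define the *quote*
$$T_i=t_i+ps_i+a_0\cdot\big(m_i(v_i+p)+\lambda_i^2\big).$$
The absolute constant $a_0$ is chosen so that the $r$-th trial, including set-up, arithmetic and output, costs at most $rT_i$.

**The algorithm.** Let $M=1/\gamma$ and $\rho=(1+\gamma)^M$, so that $2\le\rho<e$. Algorithm U picks $\xi$ uniformly in $\{0,\ldots,M-1\}$. Round $j=0,1,2,\ldots$ has budget $B_j=(1+\gamma)^{jM+\xi}$ and consists of three steps.

1. Run the refuter from its start for $\gamma B_j$ steps.
2. For each $1\le i\le j$, spend at most $\gamma B_j/2^i$ steps on running ${\rm Q}_i(z')$ and computing $T_i$.
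3. Select the least $i\le j$, if there is one, that was not listed in Step 1 and whose quote was computed and is at most $B_j$. Perform its next trial, and halt if the trial accepts.

**Correctness.** By a union bound, the probability that some trial accepts a hypothesis of error above $\epsilon$ is at most $\sum_{i,r\ge1}\beta_i^{\,r}\le2\sum_i\beta_i\le\delta$. This proves Item 1.

**The cost of a round.** Suppose that round $j$ performs the $r$-th trial of $i$. The first trial of $i$ took place at least $r-1$ rounds earlier, under a budget of at least $T_i$. Hence $B_j\ge2^{r-1}T_i\ge rT_i$, and the trial fits in the budget.

The rest of the round costs $O(\gamma B_j)+((j+1)/\gamma)^{O(1)}$. Since $B_j\ge2^j$, the second term is at most $\gamma B_j$ except in the first $O(\log(1/\gamma))$ rounds. Including the computation of $z'$, the cost of U is therefore at most
$$(1+O(\gamma))\cdot Z+\tau/\gamma^{O(1)},\tag{2}$$
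where $Z$ is the sum of the budgets of the rounds that are reached.

**Large budgets select true candidates.** Let $g$ be the index of $({\rm A},{\rm Q})$, which is a true candidate. There is a constant $\kappa_1$, depending only on S and $g$, such that whenever $B_j\ge\kappa_1\tau/\gamma^2$:

- $j\ge g$;
- Step 1 lists all of the finitely many false candidates below $g$;
- Step 2 computes $T_g$.

Put $T=\max(T_g,\kappa_1\tau/\gamma^2)$. In a round with $B_j\ge T$, candidate $g$ qualifies in Step 3. So the selected candidate is at most $g$ and is unlisted, and hence it is true. With probability at least $1-\gamma$ it produces, within its cap, a hypothesis of error at most $(1-\gamma)\epsilon$. The test rejects such a hypothesis with probability at most $\gamma$. Thus, whatever happened earlier, U halts in this round with probability at least $1-2\gamma$.

**Summing the budgets.** Let $u_0$ be the least integer with $(1+\gamma)^{u_0}\ge T$. For each integer $u\ge0$, the number $(1+\gamma)^u$ is one of the budgets with probability $\gamma$. Suppose that it is, and that $u\ge u_0+dM$. Then the $d$ preceding rounds have budgets at least $T$, so its round is reached with probability at most $(2\gamma)^d$.

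Group the exponents into the range $u<u_0+M$ and the ranges $u_0+dM\le u<u_0+(d+1)M$ for $d\ge1$. Since $\gamma\sum_{0\le u<y}(1+\gamma)^u<(1+\gamma)^y$, we get
$${\rm E}[Z]\;\le\;\sum_{d\ge0}(2\gamma)^d\rho^{d+1}(1+\gamma)^{u_0}\;\le\;\frac{e(1+\gamma)}{1-2e\gamma}\cdot T\;=\;(e+O(\gamma))\cdot T .$$
Substituting this into (2), and using $T\le T_g+\kappa_1\tau/\gamma^2$ and $\log g=O(\ell)$, proves Item 2. ■

**Proof of Corollary 5.** For each $x\ge1$, run a copy of U with the $x$-th program as S and with confidence parameter $\delta/(2x^2)$. Stop when any copy halts. By Item 1, the output is bad with probability at most $\delta$.

In phase $j$, advance each copy $x\le j$ under a cap of $2^j/x^2$ on its total cost. The first $j$ phases cost $O(2^j)$. So if copy $x$ halts at cost $Y$, the whole run costs $O(x^2Y+2^x)$. Take $x$ to be the index of a specification of $\mathcal C$, and recall that $z'$ does not depend on $\delta$. ■

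### 2.5 Proof of Theorem 6

**The concepts.** Fix a finite set of *routes*, with positive integer weights $w_j$ that sum to $w$. Let $k=\lfloor\log_2n\rfloor$, $N=k^4$ and $\mu=\lfloor k/2\rfloor$. Call $n$ *large* if $k$ exceeds both $w$ and a suitable absolute constant. For large $n$, a concept is given by the following data.

- An *address* $a\in\{0,1\}^\mu$.
- *Hidden strings* $y_1,\ldots,y_{k^2}\in\{0,1\}^\mu$, each with a one-bit label.
- For each route $j$, an array of $w_jN$ cells. Exactly $k$ of them are *marked*, and each marked cell holds a *share* in $\{0,1\}^\mu$.

A route is *valid* if the XOR of its shares is $a$. The *directory* is the bit 1 followed by a listing of all these data. Its length $L=O(k^3)$ depends only on $k$ and the weights, and we take $L$ to be the size of the concept.

The concept interprets the first $k$ bits of its input as one of three kinds of points, each of which needs at most $\mu+O(\log k)$ bits.

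- On (route, cell, position) it returns a bit of the cell's content. The content is 1 followed by the share if the cell is marked, and all zeros otherwise.
- On ($a'$, position) it returns a bit of the directory if $a'=a$, and 0 otherwise.
- On $(i,y)$ it returns the label of $y_i$ if $y=y_i$, and 0 otherwise.

It is 0 on all other inputs. For a nonempty set $W$ of routes, let $\mathcal F_n(W)$ be the set of concepts in which every route of $W$ is valid.

To *follow* route $j$, a learner queries all its marks, reads its shares, and queries the first directory position at their XOR. The answer is 1 exactly when the route is valid. In that case the learner reads the directory and outputs the target itself. This takes
$$t=O(n),\qquad s=w_jN+O(k^3),\qquad v={\rm poly}(k).$$

We use the *hard input* $\sigma=L$, $\epsilon=1/(8k^3)$, $\delta=1/k$, $p=n$. On it, following route $j$ has $t+ps=(w_j+o(1))\,nN$. If $\tau={\rm poly}(k)$, the second term of (1) is $\kappa\cdot O(nk^3\log k)=o(nN)$. Throughout, $o(1)$ refers to $n\to\infty$ with the weights fixed.

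**Every learner must bid.** For an ordering $\pi$ of the routes, let ${\rm pay}_\pi(W)$ be the total weight of the routes up to and including the first member of $W$.

**Claim 6.1:** *For every algorithm* V *and large $n$ there is a random ordering $\pi$, whose distribution is rational and computable from* V*, $n$ and the weights, such that the following holds for every nonempty $W$. If* V *PAC-learns $\mathcal F_n(W)$ on the hard input, then for some target in $\mathcal F_n(W)$ and some distribution its expected cost is at least $({\rm E}[{\rm pay}_\pi(W)]-o(1))\,nN$.*

**Proof:** The distribution gives mass $k^{-5}$ to each hidden point $(i,y_i)$, padded with zeros. It gives the remaining mass $1-k^{-3}$ to a fixed point on which all concepts are 0.

We first define a *null experiment*, which does not depend on $W$. Choose the address, hidden strings, labels, marked sets and shares uniformly and independently. Give V correctly labeled examples. Answer its queries truthfully, with two exceptions: answer 0 to every directory query, and to every query $(i,y)$ such that $(i,y_i)$ has not yet appeared as an example. Stop V if its cost is about to exceed $wnN$. It thus makes at most $wN$ calls.

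A cell is *touched* when one of its bits is queried. A route is *completed* when all its marked cells have been touched. Let $\pi$ list the completed routes in order of completion, followed by the others in a fixed order. The experiment is finite, so the distribution of $\pi$ is rational and computable.

With probability $1-o(1)$, the null experiment has three properties.

(a) *No query uses the address $a$, or a hidden point that has not yet appeared as an example.* The view of V is independent of $a$ and of the unseen $y_i$. So the probability of such a query is at most $wN2^{-\mu}$.

(b) *When route $j$ is completed, at least $(1-k^{-1/2})w_jN$ of its cells have been touched.* Given the view, the remaining marks are uniformly placed among the untouched cells. So if we order the cells by first touch, with untouched cells last, the marks occupy a uniformly random $k$-subset of the positions. They all lie in the first $1-k^{-1/2}$ fraction with probability at most $e^{-\sqrt k}$. A union bound over the routes gives (b).

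(c) *If* V *outputs a hypothesis, its error exceeds $\epsilon$.* The expected number of hidden points seen is at most $wNk^{-3}=wk$. By Markov's inequality, at least $k^2/2$ are unseen with probability $1-o(1)$. Their labels are independent fair bits, even given the view and the hidden strings. So with probability $1-o(1)$ the hypothesis errs on at least $k^2/5$ of them, and its error is at least $1/(5k^3)$.

In the *real experiment* the data are chosen in the same way, subject to the routes of $W$ being valid, and all answers are truthful. Couple the two experiments by using the same coins, address, hidden data, marked sets and examples, and by drawing each share when its cell is first touched. Until the directory is queried, a newly drawn share is uniform in both experiments unless it is the last share of a route in $W$. The two runs can therefore be made identical until (a) is violated, a route of $W$ is completed, or the null run ends.

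Assume that (a), (b) and (c) hold and that the real run succeeds. This has probability $1-\delta-o(1)=1-o(1)$. If the null run completes a route of $W$, then by (b) the real run makes at least $(1-k^{-1/2})N\cdot{\rm pay}_\pi(W)$ queries. Otherwise the runs agree until the null run ends. It cannot end by V halting, since by (c) the real run would then fail. So it ends at the cap, and the real run costs more than $wnN\ge nN\cdot{\rm pay}_\pi(W)$.

As ${\rm pay}_\pi(W)\le w$, the claimed bound holds on average over the random target. Hence it holds for some target. □

The next claim is the bidding lower bound of [1]. We include a short proof.

**Claim 6.2:** *Let the routes be $R,R+1,\ldots,R^2$, where route $j$ has weight $j$, and let $W_J=\{J,\ldots,R^2\}$. For every random ordering $\pi$ there is a $J$ such that*
$${\rm E}[{\rm pay}_\pi(W_J)]\ge e_R\cdot J,\qquad\text{where}\quad e_R=e\cdot\frac{R}{R+1}\cdot\frac{\ln R}{1+\ln R}.$$

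**Proof:** Choose $J$ at random with $\Pr[J\ge x]=R/x$ for integers $R\le x\le R^2$. Then ${\rm E}[J]\le R(1+\ln R)$.

Fix $\pi$. Let $b_1<\cdots<b_d=R^2$ be the routes that are heavier than all their predecessors, and let $b_0=R-1$. Route $b_i$ is paid for whenever $J>b_{i-1}$. Using $x\ge e\ln x$,
$${\rm E}_J[{\rm pay}_\pi(W_J)]\;\ge\;\sum_{i=1}^d\frac{R\,b_i}{b_{i-1}+1}\;\ge\;\frac{R^2}{R+1}\sum_{i=1}^d\frac{b_i+1}{b_{i-1}+1}\;\ge\;\frac{R^2}{R+1}\cdot e\ln R\;\ge\;e_R\cdot{\rm E}[J].$$
Averaging over $\pi$ proves the claim. □

**The class.** Group the lengths $n$ into *columns* according to the largest $x$ such that $2^x$ divides $n$. Let $x$ encode a pair $({\rm V},R)$, where V is an algorithm and $2\le R\le x$, so that every such algorithm and every $R\ge2$ occur together. This column uses the routes of Claim 6.2. If $x$ encodes no pair, or if $n$ is not large, let $\mathcal C_n$ contain only the zero function.

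For the remaining $n$, let $\pi$ be the ordering that Claim 6.1 gives for V and $n$. Let $J_n$ be the least $J$ maximizing ${\rm E}[{\rm pay}_\pi(W_J)]/J$, and put $\mathcal C_n=\mathcal F_n(W_{J_n})$. Since $J_n$ is computable, $\mathcal C$ is enumerable. Since the heaviest route is always valid, $\mathcal C$ is efficiently learnable.

Now let V be any learner for $\mathcal C$, and let $K<e$. Choose $R$ with $e_R>K$, and let $J=\limsup J_n$ along the column of $({\rm V},R)$. The $J_n$ take finitely many values. So in this column $J_n\le J$ for all $n$ beyond some $n_1$, and $J_n=J$ infinitely often.

Let A follow route $J$ at the lengths beyond $n_1$ in this column. At other lengths it follows the heaviest route, or outputs zero if $\mathcal C_n$ is trivial. Then A learns $\mathcal C$ exactly, and on the hard input its bounds have $\tau={\rm poly}(k)$. At the lengths beyond $n_1$ with $J_n=J$, expression (1) equals $(KJ+o(1))\,nN$. By Claims 6.1 and 6.2, the expected cost of V on some target is at least $(e_RJ-o(1))\,nN$. Hence V is not $K$-competitive. ■

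### 2.6 Extensions

The guarantee of Theorem 1 need not be given up. One can give a $\gamma$ fraction of the time to the algorithm of [4], and run the tests of both algorithms with confidence parameter $\delta/2$. This changes our leading constant by $O(\gamma)$ and retains the time bound of Theorem 1 for all classes and all learners.

The price lets U match time and sample size together. With $p=\lceil t/s\rceil$ and $s\le t$, we have $t+ps\le3t$ and $t+ps\le2ps$. So, apart from the additive terms, both resources are within absolute constant factors of those of A.

The proof also strengthens Levin's theorem. Fix an NP-relation. Call $({\rm A},{\rm Q})$ false if, on some yes-instance $x$, program Q outputs a number $t$ and A does not find a witness within $t$ steps. The false candidates can again be listed, and a trial now checks a witness. For fixed $\gamma$, the algorithm of Section 2.4 then finds witnesses in expected time
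$$(e+O(\gamma))\cdot t(x)+{\rm poly}(|x|)+\kappa\cdot\tau(x),$$
for every solver with a computable time bound $t$. The polynomial depends only on the relation, and $\tau$ is defined as in Theorem 4. With budgets $2^j$, the algorithm is deterministic and the factor is $4+O(\gamma)$. For NP search problems, this removes the provability assumption from Theorem 2.

## 3 Discussion

**Proof versus Refutation:** A program with a proof can be trusted, so the one with the best bound can simply be run. A program that has merely not been refuted cannot be trusted. Theorems 4 and 6 show that, in the query model, this uncertainty costs a factor of exactly $e$. We do not know whether $e$ is also optimal when only random examples are available, or at price $p=0$.

**Where the Constant Went:** The leading constant is now small and explicit, but the result is still asymptotic. The constant $\kappa$ includes the time needed to refute every false candidate that precedes A, and we give no computable bound on it. The following proposition, proved in the Appendix, shows that this is unavoidable in the query model, as are our other qualifications.

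**Proposition 7:** *In the query model, after any one of the following changes there is a class that has no $K$-competitive learner for any finite $K$.*

1. *The class is not required to be enumerable.*
2. *The quantity $\tau$ omits the running time of* Q.
3. *The constant $\kappa$ must be bounded by a computable function of $\ell$.*
4. *Learners are not given $\sigma$, and bounds are evaluated at $\sigma={\rm size}(c)$.*

*In Items 2–4 the class is enumerable.*

## A Proof of Proposition 7

We use the concepts and columns of Section 2.5, with different routes. In the column of $({\rm V},R)$ the routes are the pairs $(j,i)\in\{1,\ldots,R\}^2$, and $(j,i)$ has weight $R^{j+i}$. Let
$$W(J,I)=\{(j,i):j\ge J,\ i\ge I\},\qquad W_J=W(J,R+1-J).$$
The *corner* $(J,R+1-J)$ of $W_J$ has weight $R^{R+1}$. Every other member of $W_J$ has weight at least $R^{R+2}$.

Suppose that the corner of $W_J$ is the $d$-th of the $R$ corners in an ordering $\pi$. Then ${\rm pay}_\pi(W_J)\ge dR^{R+1}$, because either $d$ corners or one heavier route must be paid for. Averaging over $J$, for the ordering of Claim 6.1 we can compute a $J_n$ with
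$${\rm E}[{\rm pay}_\pi(W_{J_n})]\ge\tfrac R2\cdot R^{R+1}.$$
Let $J=\limsup J_n$ along the column.

For each item we define $\mathcal C_n$ in every column. Given a learner V for the resulting class, and any $R$, we then exhibit arbitrarily large $n$ in the column of $({\rm V},R)$ at which $\mathcal C_n\supseteq\mathcal F_n(W_{J_n})$, while for a suitable competitor (1) is at most $(2KR^{R+1}+o(1))\,nN$ on these targets. For $R>4K$ this contradicts Claim 6.1. At nontrivial lengths not mentioned below, the competitor follows the heaviest route, which is always valid.

**Item 1.** Let $\mathcal C_n=\mathcal F_n(W_J)$, and let A follow the corner of $W_J$ throughout the column. Use the lengths with $J_n=J$. (A single column of this class is enumerable. So the argument also shows that, in the query model, the constant in Corollary 5 cannot be absolute.)

**Item 2.** Let $\mathcal C_n=\mathcal F_n(W_{J_n})$. Let A follow the corner of $W_J$, and then the heaviest route if the corner is invalid. Program Q computes $J_n$, and reports the bounds for the corner alone when $J_n=J$. Use these lengths.

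**Item 3.** Take the class of Item 2, and suppose that $\kappa\le f(\ell)$ for a computable $f$, which we may assume is nondecreasing. For an integer $y$, let $n_y$ be the least large $n$ in the column such that $y\le\log k$ and $f(y)$ is computed in unary within $\log k$ steps. These conditions are monotone in $n$. So a program of length $O(\log y)$ decides whether $n=n_y$ by checking them at $n$ and at its predecessor in the column. At $n=n_y$ this takes time ${\rm poly}(k)$.

Let ${\rm A}_y$ follow the corner of $W_{J_{n_y}}$ at length $n_y$, with $J_{n_y}$ written into its code. For large $y$ we have $\ell=O(\log y)\le y$, and so $\kappa\le f(y)\le\log k$ at length $n_y$. The second term of (1) is then $O(nk^3\log^2k)=o(nN)$ as $y\to\infty$.

**Item 4.** Let $\mathcal C_n=\mathcal F_n(W(J_n,R))$. Pad the encodings so that ${\rm size}(c)=L+I$, where $I$ is least with $c\in\mathcal F_n(W(J_n,I))$. Beyond some point in the column we have $J_n\le J$. There, let A follow $(J,1),(J,2),\ldots$ until it finds a valid route. It does not need $\sigma$, and on targets of size at most $L+I$ it makes at most $2R^{J+I}N+O(Rk^3)$ calls. When $J_n=J$, every target in $\mathcal F_n(W_J)$ has $I\le R+1-J$, which gives the required bound. ■
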